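\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}

\title{The Optimal Memory of Composable Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several bounded-degree graphs with $k$ edges are embedded separately, and an operation such as edge composition must be evaluated from the embeddings. We determine, to leading order, how many bits this takes for every connected conjunctive query. The answer is given by a linear program. The lower bound holds for arbitrary encoders and decoders, and a bind-and-sum method built from a compressed tensor product attains it. Composing $n$ graphs takes $(1-1/\lceil n/2\rceil+o(1))\log_2 k$ bits per edge, and a constant number of bits per edge suffices exactly when every edge of the query touches an output vertex.
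\end{abstract}

\section{Intro}
A bind-and-sum method gives each vertex a random code, binds the codes of each edge, and adds up the results. Qiu \cite{Qiu,Qiu2} compared the tensor product binding of Smolensky \cite{Smolensky} with the Hadamard product by asking how much memory each spends per stored edge. In that analysis, tensor products of $d$-dimensional codes support $n$-fold edge composition on about $k=d^{(n+1)/n}$ edges, which is $k^{(n-1)/(n+1)}$ parameters per edge. The comparison covers particular codes and multilinear operations. It leaves open how much memory the operation itself requires, once we allow sparse codes, clipping, learned encoders and nonlinear clean-up.

In this paper we answer that question. We count memory in bits, and we require only that each graph be embedded without knowledge of the other graphs or of the queried vertices. For every operation given by a connected conjunctive query, we find all achievable combinations of embedding sizes, up to $O(\log\log k)$ bits per edge at error probability $1/\log k$. A bind-and-sum method is always optimal. For odd $n$, the optimal number of bits per edge for $n$-fold composition is the logarithm of Qiu's ratio. For other operations, compressing the tensor product saves an arbitrarily large factor.

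The classical result of this kind is the sharp space bound for approximate membership \cite{Carter}, which is the case of a single edge query. Clarkson, Ubaru and Yang \cite{CUY} give sufficient dimensions for membership and intersection in several vector symbolic architectures. Ting and Cole \cite{TC} design prebuilt filters for joins, and Ravfogel et al.\ \cite{RYBB} give counting bounds for multi-hop recall when the relations are stored together. The closest lower bounds for separate, arbitrary encoders are those of Beame, Koutris and Suciu \cite{BKS}, for listing all answers of a query in parallel, and of Kallaugher, Kapralov and Price \cite{KKP}, for counting subgraphs. The latter gives $\Omega(k)$ bits when one copy must be detected. We know of no earlier determination of the coefficient of $k\log k$ in our problem, even for composing three graphs.

Our construction combines familiar ingredients: hashed adjacency matrices \cite{TCM}, a separate hash range for each variable \cite{BKS}, and fingerprints \cite{Carter}. Linear programs of the same shape as ours, and their reduction to laminar families, occur in secret key agreement \cite{Chan,CMKZ}. The main work is the lower bound. It rests on an operator inequality in the spirit of Finner \cite{Finner}, which we prove by Epstein's method \cite{Epstein}, and on a resampling step inspired by pinning lemmas \cite{Montanari,Eldan}.

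\section{Notation and Terminology}
Logarithms are in base $2$. For a vector $s$ and an index set $U$, we write $s_U$ for the restriction and $s(U)=\sum_{v\in U}s_v$.

A graph operation is described by a \emph{pattern}: a finite set $V$ of variables with nonempty subsets $V_0,V_1,\dots,V_m$. The indices in $E=\{1,\dots,m\}$ are the \emph{atoms}, and $V_0$ is the set of output variables. Put $\bar E=E\cup\{0\}$ and $V_B=\bigcup_{e\in B}V_e$. We assume that $V_E=V$. We also assume that the pattern is connected: joining $e,e'$ whenever $V_e\cap V_{e'}\ne\emptyset$ gives a connected graph on $\bar E$.

Vertices have names in $[N]=\{1,\dots,N\}$. An \emph{instance} consists of relations $R_e\subseteq[N]^{V_e}$, $e\in E$, each with at most $k$ tuples and degree at most $L$. The degree condition means that at most $L$ tuples of $R_e$ carry a given name in a given position. When $|V_e|=2$, the relation is a directed graph. A \emph{query} $y\in[N]^{V_0}$ has answer $1$ if some $x\in[N]^V$ satisfies
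\[
x_{V_0}=y,\qquad x_{V_e}\in R_e\quad\text{for all }e\in E,
\]
and answer $0$ otherwise. For example, $n$-fold edge composition has $V_i=\{v_{i-1},v_i\}$ for $1\le i\le n$ and $V_0=\{v_0,v_n\}$.

A \emph{scheme} has a shared random seed, which plays the role of the codebook and is not counted as memory. Given the seed, the encoder of atom $e$ maps $R_e$ to an embedding $W_e$ with at most $2^{b_e}$ possible values. The decoder maps $(y,W_1,\dots,W_m)$ to $\{0,1\}$. These maps are arbitrary. The scheme has \emph{error} $\delta$ if, for every instance and query, it is wrong with probability at most $\delta$ over the seed.

Throughout, the pattern and $L\geq1$ are fixed, $0<\delta<1/2$, and $k$ is sufficiently large. Implied constants do not depend on $k$, $N$, $\delta$ or the scheme.

\section{Memory and Capacity Overview}
\subsection{The Rate Region}
A \emph{splitting} is a set $C\subseteq E$ together with a partition $\cP$ of $\bar E\setminus C$ into nonempty blocks. Let $\cR$ be the set of $r\in\mathbb R_{\ge0}^E$ for which some $s\in\mathbb R_{\ge0}^V$ satisfies
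\begin{equation}\label{eq:LP}
r(C)+\sum_{B\in\cP}\bigl(s(V_B)-1\bigr)\ \ge\ s(V)-1
\qquad\text{for every splitting }(C,\cP).
\end{equation}
In our construction, variable $v$ will have code dimension about $k^{s_v}$. Each splitting describes one way to assemble a false answer from unrelated pieces of the instance.

The region is nonempty: take $s_v=1$ and $r_e=|V_e|-1$. To check \eqref{eq:LP}, treat the members of $C$ as singleton blocks, and order the blocks so that each one after the first shares a variable with an earlier one.

\begin{theorem}[Optimal Memory]\label{thm:main}
For every pattern, the following statements hold:
\begin{enumerate}
\item For every $r\in\cR$ and every $N$, there is a bind-and-sum scheme with error $\delta$, no false negatives, and
\[
b_e\le r_e\,k\log k+O\bigl(k\log(1/\delta)\bigr)\qquad(e\in E).
\]
\item If $N\ge k\log k$, then for every scheme with error $\delta$ there is an $r\in\cR$ with
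\[
b_e\ge r_e\,k\log k-O\bigl(\delta k\log k+k\log\log k\bigr)\qquad(e\in E).
\]
\end{enumerate}
\end{theorem}

In particular, let $\beta=\min_{r\in\cR}\max_e r_e$, and take $\delta=1/\log k$. The least common size of the embeddings is then
\[
\beta\,k\log k\pm O(k\log\log k)\ \text{ bits}.
\]
We prove the first statement in Section \ref{sec:upper} and the second in Sections \ref{sec:codes} and \ref{sec:lower}.

\subsection{Packings}
A \emph{packing} assigns weights $\lambda_B\ge0$ to the nonempty sets $B\subseteq\bar E$ so that
\[
\sum_{B\ni0}\lambda_B=1,\qquad \sum_{B:\,v\in V_B}\lambda_B\le1\quad(v\in V).
\]
Its \emph{charges} and its \emph{value} are
\[
c_e=1-\sum_{B\ni e}\lambda_B\ \ge 0\quad(e\in E),\qquad \tau=\sum_{B\not\ni0}\lambda_B .
\]
It is \emph{laminar} if any two sets of positive weight are nested or disjoint.

\begin{lemma}[Dual Description]\label{lem:dual}
There is a finite list of laminar packings such that a vector $r\ge0$ lies in $\cR$ if and only if $c\cdot r\ge\tau$ for every packing on the list.
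\end{lemma}
\begin{proof}
For a splitting, let $m_v$ count the blocks $B\in\cP$ with $v\in V_B$. Then \eqref{eq:LP} reads $\sum_v(m_v-1)s_v\ge|\cP|-1-r(C)$. By Farkas' lemma, a solution $s\geq0$ exists if and only if $\EE\,r(C)\ge\EE|\cP|-1$ for every distribution on splittings with $\EE\, m_v\le1$ for all $v$. These distributions form a polytope, so its vertices suffice. Each gives a packing $\lambda_B=\Pr(B\in\cP)$ with $c_e=\Pr(e\in C)$ and $\tau=\EE|\cP|-1$.

Among the packings with the same $c$ and $\tau$, choose one maximizing $\sum_B\lambda_B|B|^2$. Suppose that $B,B'$ have positive weight, intersect, and are not nested. Subtract a small amount from both weights and add it to the weights of $B\cup B'$ and $B\cap B'$. This preserves $c$, $\tau$ and $\sum_{B\ni0}\lambda_B$. It does not increase the load on any variable, because $V_{B\cap B'}\subseteq V_B\cap V_{B'}$. It strictly increases the objective, which is a contradiction.
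\end{proof}

\section{Compressed Tensor Embeddings}\label{sec:upper}
Fix $r,s$ satisfying \eqref{eq:LP} and a parameter $A\ge1$. Set
\[
d_v=\lceil Ak^{s_v}\rceil,\qquad D_e=\lceil A^{|V|+1}k^{1+r_e}\rceil .
\]
The seed consists of independent uniformly random functions $h_v:[N]\to[d_v]$ and $g_e:\prod_{v\in V_e}[d_v]\to[D_e]$. We apply $h$ to tuples coordinatewise. The code of the name $i$ at variable $v$ is the basis vector $\mathbf e_{h_v(i)}$. Let $G_e$ be the linear map that sends the basis tensor with index $\alpha$ to $\mathbf e_{g_e(\alpha)}$. The embedding is
\[
W_e=\sum_{y\in R_e}G_e\Bigl(\bigotimes_{v\in V_e}\mathbf e_{h_v(y_v)}\Bigr)\in\mathbb Z^{D_e}.
\]
Given a query $y^0$, the decoder answers $1$ if there is an $\alpha\in\prod_v[d_v]$ such that $\alpha_{V_0}=h(y^0)$ and coordinate $g_e(\alpha_{V_e})$ of $W_e$ is nonzero for every $e\in E$.

\subsection{Statistical Error}
\begin{theorem}[Compressed Tensor Error]\label{thm:upper}
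This scheme has no false negatives, and its error is $O(1/A)$.
\end{theorem}
\begin{proof}
If $x$ satisfies the query, then $\alpha=h(x)$ is accepted. Suppose instead that the answer is $0$ and some $\alpha$ is accepted. Let $C$ consist of the atoms with $\alpha_{V_e}\notin h(R_e)$. For every other atom choose $y^e\in R_e$ with $h(y^e)=\alpha_{V_e}$. We take a union bound over $C$ and these tuples.

Link $e,e'\in\bar E\setminus C$ if $y^e$ and $y^{e'}$ agree at some shared variable, and let $\cP$ be the partition into connected components. A given splitting $(C,\cP)$ arises from $O(k^{|\cP|-1})$ choices of tuples. Indeed, fix a spanning tree of each block and a shared variable on each tree edge. There are at most $k$ choices for the first tuple of each block not containing $0$, and at most $L$ for each further tuple.

Now fix $C$ and the tuples, including $y^0$. Let $n_v$ be the number of distinct names they use at $v$. Then $n_v\ge m_v$, and $n_v=0$ exactly when $m_v=0$. The expected number of $\alpha$ that agree with all the $h(y^e)$ is
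\begin{equation}\label{eq:count}
\prod_v d_v^{\,1-n_v}\le(2A)^{|V|}\,k^{\,s(V)-\sum_{B\in\cP}s(V_B)} .
\end{equation}
If $C=\emptyset$, then every $n_v\ge1$, and some $n_v\ge2$ because the answer is $0$. In this case the factor $(2A)^{|V|}$ can be replaced by $1/A$.

If $C\ne\emptyset$, condition on $h$ and fix $\alpha$ with $\alpha_{V_e}\notin h(R_e)$ for $e\in C$. The coordinates $g_e(\alpha_{V_e})$, $e\in C$, are all occupied with probability at most
\[
\prod_{e\in C}k/D_e\le A^{-|V|-1}k^{-r(C)} .
\]
In both cases the splitting contributes at most $O(1/A)$ times $k$ to the power
\[
|\cP|-1+s(V)-\sum_{B\in\cP}s(V_B)-r(C).
\]
This exponent is at most $0$ by \eqref{eq:LP}, and there are $O(1)$ splittings.
\end{proof}

\subsection{Memory and Capacity}
The entries of $W_e$ are nonnegative integers with sum at most $k$. So $W_e$ takes at most $\binom{D_e+k}{k}\le(6D_e/k)^k$ values. Choosing $A$ to be a large multiple of $1/\delta$ proves the first statement of Theorem \ref{thm:main}.

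\section{Random Codes}\label{sec:codes}
The lower bound needs an inequality for vectors that are bound together while sharing vertices. Let $X$ be uniform on a finite product set $\Omega=\prod_{v\in V}\Omega_v$. A \emph{code} is a map $\psi$ from $\Omega$ to a finite-dimensional real inner product space. We write
\[
\Gamma(\psi)=\EE\,\psi(X)\psi(X)^*,\qquad\text{so that}\qquad
\|\Gamma(\psi)\|=\sup_{\EE\varphi^2\le1}\|\EE\,\varphi(X)\psi(X)\|^2 .
\]
For $a\in[0,1]^V$ and $\kappa>0$, a code has \emph{type} $(a,\kappa)$ if this follows from finitely many uses of the rules below.
\begin{itemize}
\item[(T1)] If $\|\psi(x)\|^2\le\kappa$ for all $x$, then $\psi$ has type $(0,\kappa)$.
\item[(T2)] If $\psi,\psi'$ have types $(a,\kappa),(a',\kappa')$ and $a+a'\le1$ coordinatewise, then $\psi\otimes\psi'$ has type $(a+a',\kappa\kappa')$.
\item[(T3)] If finitely many codes $\psi_i$ have type $(a,\kappa)$, $p$ is a probability vector, and $\Phi$ is a linear map with $\|\Phi\|^2\le M$, then $\Phi(\bigoplus_i\sqrt{p_i}\,\psi_i)$ has type $(a,M\kappa)$.
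\item[(T4)] If $\psi$ has type $(a,\kappa)$, depends only on $x_U$, and satisfies $\|\Gamma(\psi)\|\le\kappa'$, then for each $t\in[0,1]$ it has type $\bigl((1-t)a+t\mathbf 1_U,\ \kappa^{1-t}(\kappa')^t\bigr)$.
\end{itemize}

\begin{theorem}[Nested Binding Inequality]\label{thm:type}
If $\psi$ has type $(a,\kappa)$, then $\|\Gamma(\psi)\|\le\kappa$.
\end{theorem}

We shall bound $\psi(x)\psi(x)^*$ by a matrix formula, and then show that Jensen's inequality applies to this formula one variable at a time.

\subsection{The Matrix Formula}
We complexify all spaces. For positive definite $A,B$ and $0<t<1$, the weighted geometric mean \cite{KuboAndo} is
\begin{equation}\label{eq:mean}
A\#_tB=\frac{\sin\pi t}{\pi}\int_0^\infty(A^{-1}+uB^{-1})^{-1}u^{t-1}\,du .
\end{equation}
We set $A\#_0B=A$ and $A\#_1B=B$. The formula shows that the mean is continuous and monotone in both arguments, that $A\#_tA=A$, and that
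\begin{equation}\label{eq:homog}
(\alpha A)\#_t(\alpha' B)=\alpha^{1-t}(\alpha')^t\,(A\#_tB)\qquad(\alpha,\alpha'>0).
\end{equation}

Fix a derivation of the type of $\psi$, arranged as a tree. Working upward, replace the target of each map $\Phi$ by its range and restrict later maps accordingly. Thus every $\Phi$ is onto.

Number the uses of (T4). Let the $i$th use involve the code $\phi_i$, the set $U_i$ and the bound $\kappa'_i$, and introduce a positive definite matrix variable $Y_i$ on the space of $\phi_i$. Assign a positive definite matrix function of $Y=(Y_i)$ to each step of the derivation. For the four rules it is, respectively,
\[
\kappa I,\qquad F\otimes F',\qquad \Phi\Bigl(\bigoplus_l F_l\Bigr)\Phi^*,\qquad F\#_tY_i,
\]
where $F,F',F_l$ belong to the premises. By induction, the function $F$ of a step with conclusion ``$\psi$ has type $(a,\kappa)$'' satisfies the following.
\begin{itemize}
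\item[(a)] $F$ is continuous and monotone, and $F((\kappa_i'I)_i)\preceq\kappa I$.
\item[(b)] If $Y_i\succeq\phi_i(x)\phi_i(x)^*$ for all $i$, then $F(Y)\succeq\psi(x)\psi(x)^*$.
\item[(c)] For each $v$, $F$ is homogeneous of degree $a_v$ in the group of variables $(Y_i)_{i:\,v\in U_i}$.
\end{itemize}
For (b) under (T3), use $|\sum_l\sqrt{p_l}\,g_l^*\psi_l|^2\le\sum_l|g_l^*\psi_l|^2$. Under (T4), use the fact that $A,B\succeq P\succeq0$ implies $A\#_tB\succeq P$. This follows by adding $\epsilon I$ to all three matrices, applying monotonicity, and letting $\epsilon\to0$.

\subsection{Concavity}
\begin{lemma}\label{lem:concave}
For each $v$, the function $F$ is jointly concave in $(Y_i)_{i:\,v\in U_i}$ when the other variables are fixed.
\end{lemma}
\begin{proof}
For $0\le\theta<\pi$, let $\Sigma_\theta$ be the set of matrices $A$ such that $g^*Ag$ is nonzero, with argument in $[0,\theta]$, for all $g\ne0$. This class is closed under positive combinations, direct sums, and $A\mapsto\Phi A\Phi^*$ with $\Phi$ onto. We need two more closure properties.

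First, if $A\in\Sigma_\theta$, $B\in\Sigma_{\theta'}$ and $\theta+\theta'<\pi$, then $A\otimes B\in\Sigma_{\theta+\theta'}$. Indeed, $e^{-i\theta/2}A=P+iP'$ with $P\succ0$ and $P'$ Hermitian, so a congruence makes $A$ diagonal. The same holds for $B$, and the claim is clear for diagonal matrices.

Second, if $A\in\Sigma_\theta$ and $B\in\Sigma_{\theta'}$, then \eqref{eq:mean} defines a matrix in $\Sigma_{(1-t)\theta+t\theta'}$. Suppose $\theta\le\theta'$; the other case is the same with $B$ rotated in place of $A$. After multiplication by $e^{-i\theta'/2}$, both matrices have positive definite Hermitian part. So the integral converges and is holomorphic near $(A,B)$. Inversion reflects a sector in the real axis, and hence $A\#_tB\in\Sigma_{\theta'}$. For $0\le\omega\le\theta'-\theta$ we also have $e^{i\omega}A\in\Sigma_{\theta'}$. Analytic continuation of \eqref{eq:homog} gives
\[
e^{i(1-t)\omega}(A\#_tB)=(e^{i\omega}A)\#_tB\in\Sigma_{\theta'}
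\]
for all these $\omega$. The arguments of $g^*(A\#_tB)g$ are therefore at most $\theta'-(1-t)(\theta'-\theta)$, as claimed.

Now let $Y,Y'$ be two positive definite values of the chosen group of variables, and suppress the others. By induction along the derivation, $F(Y+\zeta Y')$ extends holomorphically to $\zeta\in\mathbb C\setminus(-\infty,0]$, and it lies in $\Sigma_{a_v\theta}$ when $\arg\zeta=\theta\in[0,\pi)$. In the lower half-plane one uses the reflected sectors. The condition $a+a'\le1$ in (T2) keeps every angle below $\pi$.

For $g\neq0$, the function
\[
\chi(\zeta)=(1+\zeta)^{1-a_v}\,g^*F(Y+\zeta Y')g
\]
is thus holomorphic on the slit plane, is positive on $(0,\infty)$, and has nonnegative imaginary part on the upper half-plane. Every such function is concave on $(0,\infty)$, by the integral representation of Pick functions \cite[Section V.4]{Bhatia}. By (c), for $0<p<1$,
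\[
g^*F\bigl((1-p)Y+pY'\bigr)g=(1-p)\,\chi\Bigl(\frac p{1-p}\Bigr).
\]
The right side is a perspective of a concave function, so it is concave in $p$. Continuity covers the endpoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:type}]
Let $Y_i(x)=\phi_i(x)\phi_i(x)^*+\epsilon I$. By (b), $\Gamma(\psi)\preceq\EE F(Y(X))$. Average over the independent coordinates $X_v$ one at a time. Only the $Y_i$ with $v\in U_i$ depend on $X_v$, and this remains true after other coordinates have been averaged. Lemma \ref{lem:concave} and Jensen's inequality give
\[
\Gamma(\psi)\preceq F\bigl((\Gamma(\phi_i)+\epsilon I)_i\bigr)\preceq F\bigl(((\kappa_i'+\epsilon)I)_i\bigr).
\]
Let $\epsilon\to0$ and apply (a).
\end{proof}

\section{Arbitrary Embeddings}\label{sec:lower}
\begin{theorem}[Packing Bound]\label{thm:lower}
Fix a laminar packing and let $N\ge k\log k$. Every scheme with error $\delta$, even for $L=1$, satisfies
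\[
\sum_{e\in E}c_eb_e\ \ge\ \tau\,k\log k-O\bigl(\delta k\log k+k\log\log k\bigr).
\]
\end{theorem}

We shall hide one copy of the pattern among many partial copies. A correct decoder must notice when any part of the hidden copy is erased. We express this sensitivity as an inner product with a code, and bound that code by Theorem \ref{thm:type}. The code is made from the probability laws of the embeddings, which is why the scheme needs no linear structure.

\subsection{Random Instances}
Assume $\tau>0$, since otherwise there is nothing to prove. The sets of positive weight, the singletons and $\bar E$ form a tree under inclusion. Each internal node is the disjoint union of its children. Call a node $B$ \emph{hidden} if $0\notin B$. Let $\cH$ be the set of hidden nodes, and let $\cH_B$ be the set of those contained in $B$.

Put $\Lambda=\log k$, $N_0=\lceil k\Lambda\rceil$ and $\Omega=[N_0]^V$. For hidden $B$, set
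\[
k_B=\begin{cases}k(1-1/\Lambda)&\text{if $B$ is a leaf,}\\ k/\Lambda^2&\text{otherwise,}\end{cases}
\qquad p_B=k_B/N_0^{|V_B|}.
\]
For each nonempty $S\subseteq B$, let $Z_{B,S}$ contain each point of $[N_0]^{V_B}$ independently with probability $p_B$. Write $Z_B=(Z_{B,S})_S$, and let $Z_B$ be trivial when $B$ is not hidden. Let $X$ be uniform on $\Omega$. All these choices are independent.

Each $y\in Z_{B,S}$ contributes the background tuple $y_{V_e}$ to the \emph{raw relation} of every $e\in S$. For $S\subseteq E$, \emph{experiment $S$} also plants $X_{V_e}$ in the raw relation of each $e\in S$. Raw relations are sets. To obtain $R_e$, delete every tuple that agrees in some position with another tuple of the same raw relation. If more than $k$ tuples remain, delete them all. This gives an instance of degree at most $1$, and $R_e$ depends only on its own raw relation. The query is $W_0=X_{V_0}$.

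With probability $1-O(1/\Lambda)$, no background point agrees with $X$ in any position and all raw relations have at most $k$ tuples. This follows from a union bound and Chebyshev's inequality. On this event the planted tuples survive, and by connectivity the answer is $1$ exactly when $S=E$. We can therefore fix a seed for which the decoder $f$ satisfies
\begin{equation}\label{eq:seed}
\sum_{S\subseteq E}\ \Pr\nolimits_S\bigl(f(W_0,\dots,W_m)\ne\mathbf 1_{\{S=E\}}\bigr)=O(\delta+1/\Lambda).
\end{equation}

A \emph{context} $z$ for a node $B$ is a value of $(Z_{B'})_{B'\supsetneq B}$. For $S\subseteq B\cap E$, let $P^S_{B,z}(\cdot\mid x)$ be the law of $W_B=(W_e)_{e\in B}$ in experiment $S$, given $z$ and $X=x$. It depends on $x$ only through $x_{V_B}$. For an internal node, conditional independence gives
\begin{equation}\label{eq:prodP}
P^S_{B,z}=\EE_{Z_B}\bigotimes_{B'\text{ child of }B}P^{S\cap B'}_{B',(z,Z_B)} .
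\end{equation}
For hidden $B$, the law $Q_{B,z}=P^\emptyset_{B,z}$ does not depend on $x$. We drop subscripts when they are clear.

\begin{lemma}[Hiding]\label{lem:hide}
Let $B$ be hidden, let $z$ be a context, and let $S\subseteq B$.
\begin{enumerate}
\item If a Markov kernel $\mathsf K$ has at most $2^b$ outputs, then the relative entropy satisfies
$\EE_x D\bigl(P^S(\cdot\mid x)\mathsf K\,\big\|\,Q\mathsf K\bigr)\le b/k_B$.
\item The total variation distance between $\EE_xP^S(\cdot\mid x)$ and $Q$ is at most $k_B^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $S\ne\emptyset$, and work in experiment $\emptyset$ given $z$. Let $\xi_y$ be the indicator of $y\in Z_{B,S}$. Conditioning on $\xi_y=1$ has the same effect on the raw relations as planting $y$ in the atoms of $S$. Let $\Theta$ be the output of $\mathsf K$ on $W_B$. Since the $\xi_y$ are independent,
\[
b\ge I(\Theta;\xi)\ge\sum_yI(\Theta;\xi_y)\ge\sum_yp_B\,D\bigl(\mathrm{Law}(\Theta\mid\xi_y=1)\,\big\|\,\mathrm{Law}(\Theta)\bigr).
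\]
This is the first claim. For the second, the law of $Z_{B,S}\cup\{X_{V_B}\}$ has density $|Z_{B,S}|/k_B$ with respect to the law of $Z_{B,S}$. This density has variance at most $1/k_B$.
\end{proof}

Next we record how much an embedding reveals about its planted tuple. In experiment $E$, the \emph{level} $\ell_e$ of atom $e$ is the least integer $j\ge0$ with
\[
P^{\{e\}}_{\{e\},z}(W_e\mid X)\le2^j\,Q_{\{e\},z}(W_e),
\]
where $z$ is the realized context. Since $P^{\{e\}}\le Q/p_{\{e\}}$, all levels are $O(\Lambda)$. The negative part of a log-likelihood ratio has expectation less than $1$. So Lemma \ref{lem:hide}, with $\mathsf K$ the identity, gives
\begin{equation}\label{eq:level}
\EE\,\ell_e\le\frac{b_e}{k(1-1/\Lambda)}+2 .
\end{equation}

\subsection{Erasing the Signal}
We now construct a reference law $\pi_{B,z}$ for $W_B$ at every node, and a Markov kernel $\sT_{B,z}$ on values of $W_B$ at every hidden node. The construction runs from the leaves upward.

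For $\cA\subseteq\cH_B$, consider the following \emph{altered experiment}. Run experiment $E$ and record the levels. Then visit the nodes $B'\in\cA$, descendants first, and pass the current value of $W_{B'}$ through $\sT_{B',z'}$, where $z'$ is the realized context of $B'$. Let $K^{\cA}_{B,z}(w,j\mid x)$ be the joint law of the final value of $W_B$ and the recorded levels $(\ell_e)_{e\in B\cap E}$, given $z$ and $X=x$. Let $\bar K^{\cA}$ be its marginal on $w$. Define signed kernels
\begin{align*}
\mu^j_{B,z}(w\mid x)&=\sum_{\cA\subseteq\cH_B\setminus\{B\}}(-1)^{|\cA|}K^{\cA}_{B,z}(w,j\mid x),\\
\nu^j_{B,z}(w\mid x)&=\sum_{\cA\subseteq\cH_B}(-1)^{|\cA|}K^{\cA}_{B,z}(w,j\mid x).
\end{align*}
The kernel $\mu^j$ involves only nodes strictly below $B$. We have $\nu^j=\mu^j(I-\sT)$ if $B$ is hidden, and $\nu^j=\mu^j$ otherwise. At an internal node, as in \eqref{eq:prodP},
\begin{equation}\label{eq:prodmu}
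\mu^j_{B,z}=\EE_{Z_B}\bigotimes_{B'\text{ child of }B}\nu^{\,j_{B'\cap E}}_{B',(z,Z_B)} .
\end{equation}

\emph{The reference law.} Let $\pi^-_{B,z}$ be $Q_{B,z}$ at a hidden leaf, the uniform law at the leaf $\{0\}$, and $\EE_{Z_B}\bigotimes_{B'}\pi_{B',(z,Z_B)}$ at an internal node. Let $\pi_{B,z}$ be the equally weighted average of $\pi^-_{B,z}$ and the laws $\EE_x\bar K^{\cA}_{B,z}(\cdot\mid x)$ for $\cA\subseteq\cH_B\setminus\{B\}$. With $M=2^{|\cH|}+1$, we have
\begin{equation}\label{eq:dom}
\pi^-\le M\pi,\qquad \EE_x|\mu^j(w\mid x)|\le M\pi(w),\qquad\sum_w|\mu^j(w\mid x)|\le M .
\end{equation}

\emph{The kernel $\sT$.} Let $k'=\lfloor k/\Lambda^{m+5}\rfloor$. Given $w$ with $\pi(w)>0$, draw $k'$ independent samples for each possible level vector $j$. A sample for $j$ equals
\[
\bigl(x,\ \operatorname{sign}\mu^j(w\mid x)\bigr)\quad\text{with probability}\quad\frac{|\mu^j(w\mid x)|}{M|\Omega|\,\pi(w)}\qquad(x\in\Omega),
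\]
and is blank otherwise. By \eqref{eq:dom}, these probabilities sum to at most $1$. Let $\Theta$ be the list of all samples. The kernel $\sT$ draws $\Theta$, and then outputs a new value of $w$ from its posterior given $\Theta$, under the prior $\pi$. For inputs with $\pi(w)=0$, it draws $\Theta$ from the marginal law under that prior.

Clearly $\pi\sT=\pi$. On densities with respect to $\pi$, the kernel acts by
\[
G\mapsto\EE\bigl[\,\EE[G(W)\mid\Theta]\ \big|\ W\bigr],\qquad W\sim\pi .
\]
This operator, which we also call $\sT$, satisfies $0\preceq\sT\preceq I$ on $L^2(\pi)$. Hence $I-\sT$ is a contraction.

For two families of laws indexed by $(z,x)$, write $\approx$ if their total variation distance, averaged over $z$ and $x$, is $O(1/\Lambda)$.

\begin{lemma}[Erasure]\label{lem:erase}
Let $\cA\subseteq\cH_B$, and let $S$ be the set of atoms of $B$ that lie in no member of $\cA$. Then $\bar K^{\cA}_B\approx P^S_B$. If $B$ is hidden, then also $\pi_B\approx Q_B$.
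\end{lemma}
\begin{proof}
We use induction on $B$. Suppose first that $B\notin\cA$. At a leaf the two kernels are equal. At an internal node, $\bar K^{\cA}$ has a product formula like \eqref{eq:prodP}. The claim follows from the children, since total variation is convex and is subadditive over products.

Now let $B$ be hidden. We have $\pi^-\approx Q$, by definition at a leaf and by induction otherwise. Each other law in the average defining $\pi$ is $\approx Q$, by the previous paragraph and the second part of Lemma \ref{lem:hide}. Thus $\pi\approx Q$.

Finally suppose $B\in\cA$. There are $O(\Lambda^m)$ level vectors, so $\Theta$ can be written with $O(k'\Lambda^{m+1})=O(k/\Lambda^4)$ bits. Since $k_B\ge k/\Lambda^2$, Lemma \ref{lem:hide} and Pinsker's inequality give $P^{S'}\sT\approx Q\sT$ for every $S'\subseteq B$. Taking $S'$ to be the set associated with $\cA\setminus\{B\}$, we get
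\[
\bar K^{\cA}=\bar K^{\cA\setminus\{B\}}\sT\approx P^{S'}\sT\approx Q\sT\approx\pi\sT=\pi\approx Q=P^\emptyset .\qedhere
\]
\end{proof}

\subsection{Error Norms}
Define the codes
\[
\psi^j_{B,z}(x)=\nu^j_{B,z}(\cdot\mid x)/\pi_{B,z}\ \in L^2(\pi_{B,z}).
\]
They are well defined by \eqref{eq:dom} and the definition of $\sT$, and they depend only on $x_{V_B}$.

\begin{lemma}[Norm at One Node]\label{lem:node}
We have $\|\Gamma(\psi^j_{B,z})\|\le M^2/k'$ if $B$ is hidden, and $\|\Gamma(\psi^j_{B,z})\|\le M^2$ otherwise.
\end{lemma}
\begin{proof}
Let $\EE\varphi^2\le1$, and put $G(w)=\EE_x\varphi(x)\mu^j(w\mid x)/\pi(w)$. Draw $W\sim\pi$ and one sample for $j$ as above; this makes sense at any node. Give a sample $(x,\sigma)$ the score $M\sigma\varphi(x)$, and give a blank the score $0$. The score has conditional mean $G(W)$. Its second moment is
\[
M\,\EE_x\Bigl[\varphi(x)^2\sum_w|\mu^j(w\mid x)|\Bigr]\le M^2 .
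\]
So $\|G\|^2\le M^2$, which proves the claim when $B$ is not hidden.

If $B$ is hidden, let $\widehat G(\Theta)$ be the average score of the $k'$ samples for $j$. Then $\EE(G(W)-\widehat G)^2\le M^2/k'$. We have $\EE_x\varphi(x)\psi^j(x)=(I-\sT)G$, and this is the conditional expectation given $W$ of $G(W)-\EE[G(W)\mid\Theta]$. Since conditional expectation minimizes squared error,
\[
\|(I-\sT)G\|^2\le\EE\bigl(G(W)-\EE[G(W)\mid\Theta]\bigr)^2\le\EE\bigl(G(W)-\widehat G\bigr)^2\le M^2/k' .\qedhere
\]
\end{proof}

\begin{lemma}[Norm at the Root]\label{lem:root}
For every level vector $j$, we have $\|\Gamma(\psi^j_{\bar E})\|=O\bigl(2^{c\cdot j}(k')^{-\tau}\bigr)$.
\end{lemma}
\begin{proof}
Let $u_B=1-\sum_{B'\supsetneq B}\lambda_{B'}$ and $u'_B=u_B-\lambda_B\ge0$. A variable of $V_B$ also belongs to $V_{B'}$ for every ancestor $B'$. The packing constraints therefore give
\begin{equation}\label{eq:load}
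\sum_{B'\subsetneq B}\lambda_{B'}\mathbf 1_{V_{B'}}\le u'_B .
\end{equation}
We claim that whenever $u_B>0$, the code $\psi^j_{B,z}$ has a type $(a,\kappa)$, independent of $z$, with
\[
u_B\,a=\sum_{B'\subseteq B}\lambda_{B'}\mathbf 1_{V_{B'}},\qquad
u_B\log\kappa=\sum_{e\in B\cap E}c_ej_e-\sum_{B'\in\cH_B}\lambda_{B'}\log k'+O(1).
\]
In each of the three cases below we obtain a preliminary type. The claim then follows from (T4) with $U=V_B$, $t=\lambda_B/u_B$, and the bound of Lemma \ref{lem:node}.

\emph{Case 1: $u'_B=0$.} This includes the leaf $\{0\}$. All weights strictly below $B$ and all charges in $B$ vanish. Since $t=1$, any type obtained from (T1) will do.

\emph{Case 2: $B=\{e\}$ with $e\in E$.} Here $u'_B=c_e$. By the definition of the level, $0\le\mu^j(w\mid x)\le2^{j_e}Q(w)\le M2^{j_e}\pi(w)$, and $\mu^j(\cdot\mid x)$ has mass at most $1$. Its density thus has squared norm at most $M2^{j_e}$. Since $I-\sT$ is a contraction, (T1) gives the type $(0,M2^{j_e})$.

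\emph{Case 3: $B$ is internal and $u'_B>0$.} Each child $B'$ has $u_{B'}=u'_B$. Fix a value $z'$ of $Z_B$, with probability $p_{z'}$. By induction and \eqref{eq:load}, rule (T2) applies to the tensor product of the children's codes. This product lies in $L^2(\pi_{z'})$, where $\pi_{z'}=\bigotimes_{B'}\pi_{B',(z,z')}$, and its type does not depend on $z'$. Define
\[
\Phi:\bigoplus_{z'}L^2(\pi_{z'})\to L^2(\pi),\qquad\Phi(g)=\frac1\pi\sum_{z'}\sqrt{p_{z'}}\,g_{z'}\pi_{z'} .
\]
By Cauchy--Schwarz and \eqref{eq:dom},
\[
\|\Phi g\|^2\le\sum_w\frac{\pi^-(w)}{\pi(w)}\sum_{z'}g_{z'}(w)^2\pi_{z'}(w)\le M\|g\|^2 .
\]
Apply (T3) with $\Phi$, or with $(I-\sT)\Phi$ if $B$ is hidden. By \eqref{eq:prodmu}, the resulting code is $\psi^j_{B,z}$.

This proves the claim. At the root $u_B=1$, and Theorem \ref{thm:type} finishes the proof.
\end{proof}

\subsection{Statistical Error}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
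Let $J$ be the set of level vectors with
\[
c\cdot j\le\tau\log k'-(2m+2)\log\Lambda .
\]
Write $\Pr^{\cA}$ for probability in the altered experiment at the root. By the definition of $\nu^j$,
\begin{equation}\label{eq:alt}
\sum_{\cA\subseteq\cH}(-1)^{|\cA|}\,{\Pr}^{\cA}(f=1,\ \ell\in J)=\sum_{j\in J}\EE\,\bigl\langle f,\psi^j_{\bar E}(X)\bigr\rangle_{L^2(\pi)} .
\end{equation}
Since $\|f\|_{L^2(\pi)}\le1$, each term on the right has absolute value at most $\|\Gamma(\psi^j_{\bar E})\|^{1/2}$. By Lemma \ref{lem:root} this is $O(\Lambda^{-m-1})$. There are $O(\Lambda^m)$ terms, so the right side is $O(1/\Lambda)$.

On the left, the term $\cA=\emptyset$ is at least $\Pr_E(\ell\in J)-O(\delta+1/\Lambda)$ by \eqref{eq:seed}. For $\cA\ne\emptyset$, Lemma \ref{lem:erase} shows that the input to $f$ is within $O(1/\Lambda)$ in total variation of its law in some experiment $S\ne E$. By \eqref{eq:seed}, each such term is $O(\delta+1/\Lambda)$. Hence
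\[
\Pr\nolimits_E(\ell\in J)=O(\delta+1/\Lambda).
\]
Levels are nonnegative and $\log k'=\Lambda-O(\log\Lambda)$, so
\[
\EE[c\cdot\ell]\ge\tau\Lambda-O(\delta\Lambda+\log\Lambda).
\]
Combining this with \eqref{eq:level} proves the theorem.
\end{proof}

\subsection{Memory and Capacity}
Apply Theorem \ref{thm:lower} to the finite list in Lemma \ref{lem:dual}. Since $\cR\ne\emptyset$, a packing on the list with $c=0$ has $\tau=0$. For the others, $c(E)$ is bounded away from zero. So for a suitable $\eta=O(\delta+\log\log k/\log k)$, the vector
\[
r_e=\frac{b_e}{k\log k}+\eta
\]
satisfies every inequality on the list. This completes the proof of Theorem \ref{thm:main}.

Comparing the construction with Theorem \ref{thm:lower}, at $\delta=1/\log k$ and as $k\to\infty$, also shows that $c\cdot r\ge\tau$ holds on $\cR$ for every laminar packing. We use this below.

\section{Graph Operation Summary}
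\subsection{Edge Composition}
\begin{corollary}[Edge Composition]
For $n$-fold edge composition with $n\ge2$, we have
\[
\beta=1-\frac1{\lceil n/2\rceil},\qquad\min_{r\in\cR}r(E)=n-2 .
\]
\end{corollary}
\begin{proof}
The indices $0,1,\dots,n$ form a cycle, and each variable is shared by two consecutive indices. Take $t_0,\dots,t_n\ge0$ with sum $1$, and set $s_{v_i}=1-t_i$ and $r_i=1-t_{i-1}-t_i$. Since $r_i=s(V_i)-1$, members of $C$ count in \eqref{eq:LP} as singleton blocks. In a partition of the cycle into $p\ge2$ blocks, at least $p$ variables are shared between blocks, and their total $s$-weight is at least $p-1$. This is \eqref{eq:LP}.

Spreading $t$ evenly over the odd indices gives $r_i=1-1/\lceil n/2\rceil$ for all $i$. Taking $t_1=1$ gives $r(E)=n-2$.

Conversely, let $C$ be the set of odd atoms or the set of even atoms. Removing $C$ from the cycle leaves $|C|$ arcs with disjoint variable sets. Giving each arc weight $1$ is a laminar packing, and it yields $r(C)\ge|C|-1$. The odd atoms give the bound on $\beta$. Adding the two inequalities gives the bound on $r(E)$.
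\end{proof}

For odd $n$, the choice $t_i=1/(n+1)$ is also optimal. It uses codes of dimension $d\approx k^{n/(n+1)}$, as in \cite{Qiu}, and about $\log(d^2/k)$ bits per edge. So the square tensor product with sparse codes is optimal to leading order among all schemes.

\subsection{General Memory vs.\ Capacity Ratio}
\begin{corollary}[Constant Memory per Edge]
Fix $\delta\in(0,1/2)$ and let $N\ge k\log k$. If every $V_e$ meets $V_0$, then $O(k)$ bits in total suffice. Otherwise the least total memory is $\Theta(k\log k)$.
\end{corollary}
\begin{proof}
In any packing, the sets containing $0$ use up the full load of each output variable. If every $V_e$ meets $V_0$, this forces $\tau=0$, and Lemma \ref{lem:dual} gives $0\in\cR$. If some $V_e$ misses $V_0$, then $\lambda_{\{0\}}=\lambda_{\{e\}}=1$ is a laminar packing with $\tau=1$. A majority vote over a constant number of independent copies of the scheme makes the error small enough for Theorem \ref{thm:lower} to give $\Omega(k\log k)$. The upper bounds come from Theorem \ref{thm:main}.
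\end{proof}

Two graphs can therefore be composed at constant memory per edge, while three cannot. The extra cost comes from embedding them separately. An encoder that saw all three could store their composite, which has $O(k)$ edges, in a membership filter of $O(k)$ bits.

\subsection{Compression}
Consider the operation that asks whether a given vertex lies in a clique. Its variables are $u,v_1,\dots,v_q$ with $q\ge2$, it has one atom for each pair of variables, and $V_0=\{u\}$.

\begin{corollary}[Cliques]
For this operation, $\beta=1/q$.
\end{corollary}
\begin{proof}
Give weight $1$ to $\{0\}$ and weight $1/(q-1)$ to each singleton $\{e\}$ with $u\notin V_e$. This packing has $\tau=q/2$ and $c(E)=q^2/2$. Hence $\beta\ge1/q$.

For the converse, take $r_e=1/q$, $s_{v_i}=\sigma=(q+1)/(2q)$, and $s_u$ large. Then \eqref{eq:LP} holds whenever two blocks involve $u$. Otherwise let $p_B$ count the $v_i$ in $V_B$, and let $B_0$ be the block containing $0$. We need
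\[
|C|/q+p_{B_0}\sigma+\sum_{B\ne B_0}(p_B\sigma-1)\ \ge\ q\sigma=m/q .
\]
Each term is at least $1/q$ times the number of atoms it accounts for. Indeed, $p\sigma\ge\binom{p+1}2/q$ for $0\le p\le q$, and for $2\le p\le q$ we have
\[
p\sigma-1-\tbinom p2/q=\frac{(p-2)(q-p)}{2q}\ge0 .\qedhere
\]
\end{proof}

Here the compression maps $G_e$ matter. Splitting off $\{0\}$ or a single atom in \eqref{eq:LP} forces $s_u\ge1$ and $s_{v_1}+s_{v_2}\ge1$. So some uncompressed tensor has at least $k^{3/2}$ coordinates, and listing $k$ of them takes about $\frac12\log k$ bits per edge. Compression improves on this by a factor of $q/2$.

\section{Discussion}
For bounded-degree graphs, the superposition principle costs nothing at leading order: no scheme uses fewer bits than a sum of compressed tensor products. The best code dimensions and the best amount of compression depend on the operation, and \eqref{eq:LP} determines both. Since the decoder is arbitrary, the lower bound also covers methods that clean up or re-embed intermediate results.

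The theorem concerns memory, and does not count the codebook or the decoding time. It does not give the exact coefficient for unbounded degrees or for polynomially small error. It also treats each relation as a separately stored object, so the exact coefficient for powers of a single additively stored graph remains open.

\begin{thebibliography}{99}

\bibitem{BKS} P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. \emph{Journal of the ACM}, 64(6), 2017.

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Carter} L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In \emph{STOC}, 1978.

\bibitem{Chan} C. Chan. Secret key agreement for hypergraphical sources with limited total discussion. arXiv:1910.01894, 2019.

\bibitem{CMKZ} C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou. Upper bounds via lamination on the constrained secrecy capacity of hypergraphical sources. arXiv:1805.01115, 2018.

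\bibitem{CUY} K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020.

\bibitem{Epstein} H. Epstein. Remarks on two theorems of E. Lieb. \emph{Communications in Mathematical Physics}, 31, 1973.

\bibitem{Finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20, 1992.

\bibitem{KKP} J. Kallaugher, M. Kapralov, and E. Price. The sketching complexity of graph and hypergraph counting. In \emph{FOCS}, 2018. arXiv:1808.04995.

\bibitem{KuboAndo} F. Kubo and T. Ando. Means of positive linear operators. \emph{Mathematische Annalen}, 246, 1980.

\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.

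\bibitem{Qiu} F. Qiu. Memory and capacity of graph embedding methods. arXiv:2208.08769, 2022.

\bibitem{Qiu2} F. Qiu. Graph embeddings via tensor products and approximately orthonormal codes. arXiv:2208.10917, 2022.

\bibitem{RYBB} S. Ravfogel, G. Yehudai, J. Bruna, and A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.

\bibitem{Smolensky} P. Smolensky. Tensor product variable binding and the representation of symbolic structures in connectionist systems. \emph{Artificial Intelligence}, 46, 1990.

\bibitem{TCM} N. Tang, Q. Chen, and P. Mitra. Graph stream summarization: From big bang to big crunch. In \emph{SIGMOD}, 2016.

\bibitem{TC} D. Ting and R. Cole. Conditional cuckoo filters. arXiv:2005.02537, 2020.

\end{thebibliography}
\end{document}
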